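# Sampling Noise and Sharp Bounds for Leave-One-Out Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case accuracy of leave-one-out cross-validation for algorithms that read their data through random batches. Suppose an algorithm runs for $R$ rounds, sees a fresh bootstrap sample or half-sample of its $m$ examples in each round, and writes down at most $D$ bits in all, where $D\ge R\log_2 m$. We prove that leave-one-out estimates its true error, averaged over its random choices, to within $O(\sqrt{R/m}+D/m)$. The bound holds for every distribution and every computation performed within the rounds. It has a high-probability form, and it is optimal up to a constant factor once $R$ is at least logarithmic in $m$. For these algorithms, error stability turns out to be both necessary and sufficient for leave-one-out to estimate the error of the hypothesis actually produced.

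The theorem applies to stochastic backpropagation on any network, with any step sizes, and so addresses a problem posed by Kearns and Ron. In contrast, we show that batch backpropagation has no sanity-check bound, even with one weight. The proof also yields an estimate with the same accuracy that needs no retraining and no stability assumption, together with asymptotically exact confidence intervals.

## 1 Introduction and Motivation

The leave-one-out estimate is applied to learning algorithms of every kind, but it has been proved accurate for rather few. Rogers and Wagner [19] and Devroye and Wagner [7] treated local rules such as nearest neighbor. Kearns and Ron [14] asked for at least a *sanity-check bound* for other algorithms. This is a proof that leave-one-out is not much worse than the training error, which is accurate to about $\sqrt{d/m}$ for hypotheses of complexity $d$. They proved such bounds for training error minimization, and for Bayesian algorithms that are *error-stable*, meaning that deleting an example has little effect on the true error.

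Their work left two issues unresolved. The first is whether anything can be proved for a heuristic such as backpropagation. The second is when error stability is the right condition. They showed that it is not sufficient in general. Nachum, Urbanke and Weinberger [16], correcting a claim of [14], showed that it is not necessary in general either.

Later progress has relied mostly on analytic properties of the training objective. Leave-one-out is well understood for strongly convex objectives [3, 18, 22], and for gradient descent on least squares under distributional assumptions [17]. Stochastic gradient descent is stable on smooth nonconvex objectives when its step sizes decay quickly [11]. These arguments show that two runs on neighboring samples stay close together. For general backpropagation there is no reason to expect this.

We use two other features of stochastic backpropagation: it picks examples at random, and its state occupies finitely many bits. More generally, we consider any algorithm that sees $R$ random batches and writes down $D$ bits. Our main theorem bounds the error of leave-one-out by

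$$O\big(\sqrt{R/m}+D/m\big),$$

plus the run-to-run variation of the true error, which leave-one-out cannot avoid. The size of the model enters through $D/m$, the *square* of the usual bound for the training error.

The closest earlier results also exploit sampling noise. Soloff, Barber and Willett [20] proved that bagging stabilizes any algorithm with bounded outputs. If an entire training run is regarded as one bag, their theorem gives stability of order $\sqrt{e^R/m}$. This requires no bound on $D$, but it is trivial after $\ln m$ epochs. Blanc [2] proved that adaptive queries on subsamples have low bias if they output few bits. Our model is close to his, but his conclusions concern the training error, which in our setting can be wrong by order $\sqrt{D/m}$. Bounds based on the mean-square effect of a deletion, such as Theorem 2.1 of [22], also cannot give our rate: Section 5 contains an example on which they give only $\sqrt{D/m}$.

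Our proof linearizes the effect of deleting an example. The linear term can be read off a single run, by comparing the final loss on each example with the number of rounds that missed it. Such comparisons go back to Efron's bootstrap estimates [8] and Breiman's out-of-bag estimate [4]. They are also related to the infinitesimal jackknife [9] and to data fission [15]. We prove that the linear term suffices for an arbitrary adaptive algorithm, even when every example has been used many times.

Section 2 defines the model, and Section 3 proves the linearization. Section 4 contains the main theorems and their applications. Section 5 gives matching lower bounds and the counterexample for batch backpropagation. Section 6 discusses what remains open.

## 2 Preliminaries

The sample $S=S_m=(z_1,\dots,z_m)$, with $m\ge 8$, consists of independent examples $z_i=\langle x_i,y_i\rangle$ from an arbitrary distribution, where $y_i\in\{-1,+1\}$. Let $S^i$ be $S$ with $z_i$ deleted, and let $S_{m-1}=(z_1,\dots,z_{m-1})$. The loss $\ell(h,z)$ is 1 if $h(x)\ne y$ and 0 otherwise. The true error and training error of $h$ are denoted $\epsilon(h)$ and $\hat\epsilon(h)$.

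For a randomized algorithm $A$, write $h=A(S)$ and $\ell_i=\ell(h,z_i)$, and define

$$\hat\epsilon_{\rm CV}=\frac1m\sum_i\ell(A(S^i),z_i),\qquad \bar\epsilon(S)=\mathrm E[\epsilon(h)\mid S],\qquad \beta=\mathrm E\,|\epsilon(A(S_m))-\epsilon(A(S_{m-1}))|.$$

As in [14], different calls to $A$ use independent randomness. The quantity $\beta$ is error stability in expectation form. Error stability $(\beta_1,\beta_2)$ in the sense of [14] implies $\beta\le\beta_1+\beta_2$, and Markov's inequality gives a converse.

We write $|\cdot|$ for the Euclidean norm, $\|X\|_k=(\mathrm E|X|^k)^{1/k}$, and $a_+=\max(a,0)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

A *batch* is a uniformly random sequence of $B$ indices of the sample. We allow either $B\le m$ with replacement or $B\le m/2$ without replacement.

**DEFINITION 2.1** *An* $(R,D)$-resampling algorithm *runs in $R$ rounds. In round $t$ it draws a fresh batch and fresh random bits. It then computes a message $W_t$ from the examples in the batch, the random bits, and $W_1,\dots,W_{t-1}$. The transcript $W=(W_1,\dots,W_R)$ lies in a fixed set of at most $2^D$ values, and it determines the output hypothesis. The same $B$, $R$ and computations are used when the algorithm is run on a smaller sample.*

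There is no limit on time or memory within a round. We always assume $D\ge R\log_2m$, increasing $D$ if necessary.

One proof will run the algorithm on samples of size $n$ with $3m/4\le n\le m$, so we set up notation for all such $n$. Elsewhere $n=m$. A batch misses a given index with probability $p=p_n$, which equals $(1-1/n)^B$ or $1-B/n$. In both cases, throughout this range,

$$p_n\ge 1/7,\qquad |p_n-p_{n-1}|=O(1/m).\tag{1}$$

Let $I_{t,i}$ indicate that round $t$ misses index $i$. Let $\xi_t$ be the vector with coordinates $\xi_{t,i}=I_{t,i}/p-1$, each of mean zero.

We need two standard results. The first is negative association [13], and the second is Burkholder's inequality [5].

**THEOREM 2.1** *If the nonnegative functions $f_i$ are all nondecreasing or all nonincreasing, then $\mathrm E\prod_if_i(I_{t,i})\le\prod_i\mathrm Ef_i(I_{t,i})$.*

**THEOREM 2.2** *If $d_1,\dots,d_N$ are martingale differences in a Euclidean space and $q\ge2$, then $\|\sum_jd_j\|_q\le(q-1)\|(\sum_j|d_j|^2)^{1/2}\|_q$.*

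The following lemma is a version of Chang's inequality (see [12]). It says that a short message cannot reveal much about which examples were missed.

**LEMMA 2.1** *For every vector $u$, $\mathrm Ee^{u\cdot\xi_t}\le e^{|u|^2/(4p^2)}$. For every event $F$ of positive probability,*

$$|\mathrm E[\xi_t\mid F]|^2\le 49\ln(1/\Pr[F]).$$

**PROOF:** Write $u=u'+u''$, where $u'$ contains the positive coordinates and $u''$ the negative ones. Each $\xi_{t,i}$ ranges over an interval of length $1/p$. By Cauchy–Schwarz, Theorem 2.1 and Hoeffding's lemma,

$$\mathrm Ee^{u\cdot\xi_t}\le\big(\mathrm Ee^{2u'\cdot\xi_t}\,\mathrm Ee^{2u''\cdot\xi_t}\big)^{1/2}\le e^{|u|^2/(4p^2)}.$$

Let $\psi=\mathrm E[\xi_t\mid F]$. Jensen's inequality gives $e^{u\cdot\psi}\le e^{|u|^2/(4p^2)}/\Pr[F]$. Take $u=2p^2\psi$ and use (1). □(Lemma 2.1)

## 3 Deletion via Linear Weights

Let $K_i=\sum_tI_{t,i}$ be the number of rounds that miss index $i$. Conditioned on $K_i=R$, a run on $S$ is distributed exactly as a run on $S^i$. Define

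$$\Lambda_i=\prod_t(1+\xi_{t,i})=\frac{\mathbf 1[K_i=R]}{p^R},\qquad w_i=1+\sum_t\xi_{t,i}=1-R+\frac{K_i}{p}.$$

Both weights have mean 1. The first simulates deletion exactly, since $\mathrm E[\Lambda_iX]=\mathrm E[X\mid K_i=R]$, but it can be exponentially large. The second is its linear part, and satisfies $|w_i|\le7R$. Let $\bar w=\frac1n\sum_iw_i$. Theorem 2.1 and Lemma 2.1 give

$$\mathrm E(\bar w-1)^2\le\frac{R(1/p-1)}n,\qquad \Pr[|\bar w-1|\ge\tau]\le2e^{-p^2n\tau^2/R}.\tag{2}$$

The two weights are very different random variables. We will show that they nevertheless have almost the same correlation with anything the algorithm writes down.

We need this for slightly more than the transcript. Let $Y_t=(\sum_iI_{t,i},\ \sum_iI_{t,i}\ell_i)$, and call $\mathcal R=(W,Y_1,\dots,Y_R)$ the *record* of the run. Note that $Y_t$ depends on the final hypothesis. The record takes at most $2^D(m+1)^{2R}\le e^{3D}$ values. Call a random variable *recorded* if it is a function of $S$ and $\mathcal R$. For example, $h$, $\epsilon(h)$, each $\ell_i$, $\bar w$ and $\sum_iw_i\ell_i$ are recorded.

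**LEMMA 3.1** *Fix any sample $S$ of size $n$. There are recorded variables $\Delta_i\ge0$ such that*

$$\mathrm E[w_i\mid\mathcal R]\le\mathrm E[\Lambda_i\mid\mathcal R]+\Delta_i\quad\text{for all } i,\tag{3}$$

*and their average $\Delta$ satisfies $\|\Delta\|_k=O(k(D+k)/m)$ for every $k\ge1$.*

**PROOF:** Consider a possible value of the record. It specifies all the messages, and hence the hypothesis and the losses $\ell_i$. The event that the record takes this value is therefore an intersection $F_1\cap\dots\cap F_R$. Here $F_t$ says that the batch and bits of round $t$, combined with the specified earlier messages and losses, produce the specified $W_t$ and $Y_t$.

The event $F_t$ depends only on the randomness of round $t$. So the rounds remain independent given $\mathcal R$. By the same reasoning they remain independent given $W$.

Put $\psi_t=\mathrm E[\xi_t\mid\mathcal R]$ and $\psi^0_t=\mathrm E[\xi_t\mid W]$. By the factorization above, $\psi_t$ depends only on $(W,Y_t)$, and $\psi_t^0$ depends only on $W_1,\dots,W_t$. Let $s$ be the negative logarithm of the probability of the observed record, so that $s=\sum_t\ln(1/\Pr[F_t])$. The observed transcript is at least as likely as the observed record. Lemma 2.1 therefore gives

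$$Q:=\sum_t|\psi_t|^2\le49s,\qquad\sum_t|\psi_t^0|^2\le49s.\tag{4}$$

Counting records shows that $\Pr[s>3D+u]\le e^{-u}$, so $\|s\|_k\le3D+k$.

Let $M=\sum_t\psi_t$. By conditional independence,

$$\mathrm E[w_i\mid\mathcal R]=1+M_i,\qquad\mathrm E[\Lambda_i\mid\mathcal R]=\prod_t(1+\psi_{t,i})\ge0.$$

Call $i$ *exposed* if $\psi_{t,i}<-1/2$ for some $t$. At most $4Q$ indices are exposed. For any other index, the inequality $\ln(1+x)\ge x-x^2$, valid for $x\ge-1/2$, gives

$$\prod_t(1+\psi_{t,i})\ge\exp\Big(M_i-\sum_t\psi_{t,i}^2\Big)\ge1+M_i-\sum_t\psi_{t,i}^2.$$

Thus (3) holds with $\Delta_i=\sum_t\psi_{t,i}^2+\mathbf 1[i\text{ exposed}]\,(1+|M_i|)$. By Cauchy–Schwarz,

$$n\Delta\le5Q+2\sqrt Q\,|M|.\tag{5}$$

To bound $M$, reveal $W_1,\dots,W_R,Y_1,\dots,Y_R$ in that order. The vectors

$$\psi_1^0,\ \dots,\ \psi_R^0,\ \ \psi_1-\psi_1^0,\ \dots,\ \psi_R-\psi_R^0$$

are then martingale differences with sum $M$. For the first $R$ vectors, this holds because $\xi_t$ is independent of the earlier messages. For the last $R$, it holds because the rounds are independent given $W$.

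By (4), the squared lengths of these vectors sum to at most $245s$. Theorem 2.2 now yields

$$\big\|\sqrt Q\,|M|\big\|_k\le\|\sqrt Q\|_{2k}\,\|M\|_{2k}=O(k\|s\|_k).$$

Substituting into (5) completes the proof. □(Lemma 3.1)

**THEOREM 3.1** *For every sample $S$ and all recorded variables $g_1,\dots,g_m$ with $|g_i|\le1$,*

$$\frac1m\sum_i\big|\mathrm E[(\Lambda_i-w_i)g_i\mid S]\big|=O(D/m).$$

**PROOF:** Fix $S$. The variable $X_i=\mathrm E[\Lambda_i-w_i\mid\mathcal R]$ has mean zero and is at least $-\Delta_i$. Hence $|\mathrm E[X_ig_i]|\le\mathrm E|X_i|\le2\mathrm E\Delta_i$. Apply Lemma 3.1 with $k=1$. □(Theorem 3.1)

## 4 Bounds for Leave-One-Out via Resampling

The linear weights suggest an estimate that can be computed from one run.

**DEFINITION 4.1** *The* extrapolated estimate *$\hat\epsilon_{\rm EX}$ is the point of $[0,1]$ nearest to*

$$\hat\epsilon(h)+\frac1{pm}\sum_iK_i\big(\ell_i-\hat\epsilon(h)\big).\tag{6}$$

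Since $K_i$ has mean $Rp$ and variance $Rp(1-p)$, this is essentially the least-squares line for $\ell_i$ against $K_i$, evaluated at $K_i=R$. We extrapolate to an example that was never seen, although the sample may contain no such example.

For $0<\delta<1$, put $L=\ln(m/\delta)$ and

$$r=\sqrt{\frac Rm}+\frac Dm,\qquad r(\delta)=\sqrt{\frac{RL}m}+\frac{L(D+L)}m.$$

Our main results are the next two theorems. Both hold for every $(R,D)$-resampling algorithm and every distribution.

**THEOREM 4.1** *We have $\mathrm E|\hat\epsilon_{\rm CV}-\bar\epsilon(S)|=O(r)$. With probability at least $1-\delta$, $|\hat\epsilon_{\rm CV}-\bar\epsilon(S)|=O(r(\delta))$. Moreover,*

$$\beta/2-O(r)\ \le\ \mathrm E|\hat\epsilon_{\rm CV}-\epsilon(h)|\ \le\ \beta+O(r).\tag{7}$$

**THEOREM 4.2** *We have $\mathrm E|\hat\epsilon_{\rm EX}-\epsilon(h)|=O(r)$. With probability at least $1-\delta$, $|\hat\epsilon_{\rm EX}-\epsilon(h)|=O(r(\delta))$.*

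Three features of these bounds deserve comment. First, when $D=o(m)$, Equation (7) says that leave-one-out is consistent for $\epsilon(h)$ if and only if the algorithm is error-stable. No assumption relating leave-one-out to the training error is needed. Second, the dependence on $1/\delta$ is polylogarithmic, whereas a polynomial dependence is unavoidable for exact training error minimization [14]. Third, Theorem 4.2 has no stability term. If different runs end at hypotheses of different quality, $\hat\epsilon_{\rm EX}$ tracks the one obtained.

For the proofs, write $\bar\ell_i=\ell_i-\epsilon(h)$ and define the recorded variables

$$U=\frac1n\sum_iw_i\ell_i,\qquad Z=U-\epsilon(h),\qquad V=\frac1n\sum_iw_i\bar\ell_i=Z-(\bar w-1)\epsilon(h).$$

We bound $Z$ first in expectation and then in the tail. Both arguments are in the style of Stein's method [21, 6].

**LEMMA 4.1** $\mathrm E|Z|=O(r)$.

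**PROOF:** Let $w^*=1+R(1/p-1)\le7R$ and $V^i=V-w_i\bar\ell_i/m$. Conditioned on $K_i=R$, we have $w_i=w^*$, and $z_i$ is independent of $(h,V^i)$. For any bounded function $g(h,v)$, apply Theorem 3.1 to the variables $\bar\ell_i\,g(h,V)$. This gives

$$\mathrm E[Vg(h,V)]=\frac1m\sum_i\mathrm E\Big[\bar\ell_i\,g\Big(h,V^i+\frac{w^*\bar\ell_i}m\Big)\,\Big|\,K_i=R\Big]+O\Big(\frac Dm\sup|g|\Big).\tag{8}$$

Take $\sigma=\sqrt{R/m}$, and let $g(h,v)$ be $v/\sigma$ clipped to $[-1,1]$. By independence, $\mathrm E[\bar\ell_i\,g(h,V^i)\mid K_i=R]=0$. Since $g$ is $(1/\sigma)$-Lipschitz in $v$, each conditional expectation in (8) is at most $w^*/(m\sigma)\le7\sigma$.

Because $|v|\le\sigma+vg(h,v)$, it follows that $\mathrm E|V|\le8\sigma+O(D/m)$. Equation (2) transfers this bound to $Z$. □(Lemma 4.1)

**LEMMA 4.2** *There is an absolute constant $C$ such that, whenever $\tau=Cr(\delta)\le1$,*

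$$\Pr\big[\,|Z|\ge2\tau\ \text{ or }\ |\bar w-1|\ge\tau\,\big]\le17\delta/m^3.$$

**PROOF:** We compare consecutive sample sizes. Let $n_0=\lceil3m/4\rceil$, and let $\mathrm E_n$ refer to a run on a random sample of size $n$. Define

$$\lambda=8L/\tau,\qquad\varphi(z)=e^{-\lambda(\tau-z)_+},\qquad a_n=\mathrm E_n[\epsilon(h)\varphi(Z)]\in[0,1].$$

Let $n_0<n\le m$. Multiply (3) by the nonnegative recorded variable $\ell_i\varphi(Z)$, and average. This gives

$$\mathrm E_n[(U-\Delta)\varphi(Z)]\le\frac1n\sum_i\mathrm E_n[\ell_i\varphi(Z)\mid K_i=R].$$

Conditioned on $K_i=R$, regard the run as a run on the other $n-1$ examples, and let $Z'$ be the corresponding value of $Z$. By (1), each remaining weight changes by $O(R/m)$. Removing one term from the average also changes it by $O(R/m)$. So $|Z-Z'|\le\eta$ for a fixed $\eta=O(R/m)$, and $\varphi(Z)\le e^{\lambda\eta}\varphi(Z')$. Under this conditioning $z_i$ is independent of $(h,Z')$. Therefore

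$$\mathrm E_n[(Z-\Delta)\varphi(Z)]\le e^{\lambda\eta}a_{n-1}-a_n.\tag{9}$$

Let $\rho=e^{-32L/m}$, so that $\rho^{m-n_0}\le e^{-4L}$. We have $\tau^2\ge C^2RL/m$ and $\tau\ge CL/m$, so $\lambda\eta+32L/m=O(\tau/C)$. For large $C$ this gives $e^{\lambda\eta}/\rho\le1+\tau/4$.

Multiply (9) by $\rho^{m-n}$ and sum over $n_0<n\le m$. The right side is then at most $2e^{-4L}+\frac\tau4\sum_n\rho^{m-n}a_n$. Since $a_n\le\mathrm E_n\varphi(Z)$, we obtain

$$\sum_n\rho^{m-n}\,\mathrm E_n[(Z-\Delta-\tau/4)\varphi(Z)]\le2e^{-4L}.\tag{10}$$

For $z\le\tau/2$ we have $(\tau/2-z)\varphi(z)\le e^{-\lambda\tau/2}/\lambda\le\tau e^{-4L}$. Hence, pointwise,

$$(Z-\Delta-\tau/4)\varphi(Z)\ge\frac\tau2\mathbf 1[Z\ge\tau]-\tau e^{-4L}-(\Delta-\tau/4)_+.$$

With $k=4L$ and $C$ large, Lemma 3.1 gives $\|\Delta\|_k\le\tau/(4e)$. Consequently,

$$\mathrm E_n(\Delta-\tau/4)_+\le\frac{\mathrm E_n\Delta^k}{(\tau/4)^{k-1}}\le\tau e^{-4L}.$$

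Insert these bounds into (10), and keep the indicator only for $n=m$. The result is $\frac\tau2\Pr[Z\ge\tau]\le(2+2m\tau)e^{-4L}$. As $m\tau\ge1$,

$$\Pr[Z\ge\tau]\le8me^{-4L}\le8\delta/m^3.$$

The argument used only that the loss takes values in $\{0,1\}$. Applied to $1-\ell$, it gives the same bound for $\Pr[\bar w-1-Z\ge\tau]$. Finally, (2) gives $\Pr[|\bar w-1|\ge\tau]\le\delta/m^3$ for large $C$. A union bound finishes the proof. □(Lemma 4.2)

**PROOF (Theorem 4.2):** Expression (6) equals $U-(\bar w-1)\hat\epsilon(h)$. Therefore $|\hat\epsilon_{\rm EX}-\epsilon(h)|\le|Z|+|\bar w-1|$. Apply (2) and Lemmas 4.1 and 4.2. If $Cr(\delta)>1$, the high-probability claim is trivial. □(Theorem 4.2)

**PROOF (Theorem 4.1):** By Theorem 3.1, for every $S$,

$$\mathrm E[\hat\epsilon_{\rm CV}\mid S]=\frac1m\sum_i\mathrm E[\Lambda_i\ell_i\mid S]=\bar\epsilon(S)+\mathrm E[Z\mid S]+O(D/m).$$

Given $S$, the estimate $\hat\epsilon_{\rm CV}$ is an average of $m$ independent indicators. Its deviation from its conditional mean is $O(1/\sqrt m)$ in expectation, and $O(\sqrt{L/m})$ with probability at least $1-\delta/2$. The first claim now follows from Lemma 4.1.

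For the second claim we may assume $\tau=Cr(\delta)\le1$ and $R\le m$. Since $|Z|\le8R$,

$$|\mathrm E[Z\mid S]|\le2\tau+8R\Pr[|Z|\ge2\tau\mid S].$$

By Lemma 4.2 and Markov's inequality, the conditional probability is at most $34/m^3$, except with probability $\delta/2$. This proves the second claim.

For (7), let $h'$ be the output of an independent run on $S$. Put

$$\gamma=\mathrm E|\epsilon(h)-\bar\epsilon(S)|,\qquad\gamma'=\mathrm E|\epsilon(h)-\epsilon(h')|.$$

Jensen's inequality and the triangle inequality give $\gamma\le\gamma'\le2\gamma$. By the first claim, $\mathrm E|\hat\epsilon_{\rm CV}-\epsilon(h)|$ is within $O(r)$ of $\gamma$.

The variable $g=\mathrm E[\,|\epsilon(h)-\epsilon(h')|\mid S,h\,]$ is recorded for the run that produces $h$. Symmetry, Theorem 3.1 and (2) give

$$\beta=\frac1m\sum_i\mathrm E[\Lambda_ig]=\mathrm E[\bar wg]+O(D/m)=\gamma'+O(r),$$

and (7) follows. □(Theorem 4.1)

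### 4.1 Application to Stochastic Backpropagation

Consider backpropagation with examples or minibatches drawn with replacement, run for $R$ epochs of $m$ draws each. Suppose that the state carried from one epoch to the next fits in $d\ge\log_2m$ bits. This state includes the trained weights and any momentum or other optimizer variables. Weights that are fixed in advance cost nothing. Taking $W_t$ to be the state after epoch $t$ gives an $(R,Rd)$-resampling algorithm.

**COROLLARY 4.1** *For stochastic backpropagation with any architecture, training loss and step sizes, and for any distribution,*

$$\mathrm E|\hat\epsilon_{\rm CV}-\epsilon(h)|\le\beta+O\Big(\sqrt{\frac Rm}+\frac{Rd}m\Big).$$

*The same bound holds without $\beta$ for $\mathrm E|\hat\epsilon_{\rm CV}-\bar\epsilon(S)|$ and for $\mathrm E|\hat\epsilon_{\rm EX}-\epsilon(h)|$.*

For $R\le\min(d,\sqrt{m/d})$ the bound is $\beta+O(\sqrt{d/m})$. This is a sanity-check bound of the kind proved in [14] for Bayesian algorithms, with bits in place of VC dimension. For fewer epochs it is much stronger. If $R$ is polylogarithmic and $d\le\sqrt m$, the additive term is within logarithmic factors of the accuracy of an independent test set of size $m$.

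### 4.2 Application to Boosted Decision Trees

In stochastic gradient boosting [10], each round fits a tree and its leaf values to a fresh half-sample, using the residuals of the earlier trees. Take $W_t$ to be the $t$th tree, and suppose that the initial predictor is fixed or is also fitted to a batch. Then $D$ is the description length of the final ensemble.

Here $r=O(\sqrt{D/m})$ whenever $D\le m$. We thus obtain a sanity-check bound over the whole range in which the description-length bound for the training error is nontrivial. Any rule for growing and pruning the trees is allowed.

### 4.3 Application to Confidence Intervals

When the first term of $r$ dominates, the extrapolated estimate behaves like the error on an independent test set of size

$$m^*=\frac m{w^*}=\frac m{1+R(1/p-1)}.$$

This is about $m/(1+1.72R)$ for bootstrap epochs, and $m/(1+R)$ for half-samples.

**THEOREM 4.3** *Consider a sequence of distributions and resampling algorithms with $m\to\infty$ and $D=o(\sqrt{w^*m})$. Suppose that $\Pr[\alpha\le\epsilon(h)\le1-\alpha]\to1$ for some fixed $\alpha>0$. Then*

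$$\frac{\hat\epsilon_{\rm EX}-\epsilon(h)}{\sqrt{\epsilon(h)(1-\epsilon(h))/m^*}}$$

*converges in distribution to a standard normal variable.*

**PROOF:** Since $R\log_2m\le D$ and $w^*\le7R$, the assumption implies $R=o(m)$, $D=o(m)$ and $m^*\to\infty$. Let $\sigma_h$ be the denominator above, and let $\chi$ indicate that $\alpha\le\epsilon(h)\le1-\alpha$. Define

$$\phi(\omega)=\mathrm E[\chi e^{\mathrm i\omega V/\sigma_h}].$$

All error terms below may depend on $\alpha$, and are uniform for bounded $\omega$.

We have $\phi'(\omega)=\mathrm i\,\mathrm E[Vg(h,V)]$ with $g(h,v)=\chi e^{\mathrm i\omega v/\sigma_h}/\sigma_h$. For this $g$, the error term in (8) is $O(\sqrt{m^*}D/m)=o(1)$.

Expand $g$ to first order around $V^i$, and average over $z_i$. The constant term vanishes, and $\bar\ell_i^2$ averages to $m^*\sigma_h^2$. The $i$th conditional expectation in (8) is therefore

$$\mathrm i\omega\,\mathrm E[\chi e^{\mathrm i\omega V^i/\sigma_h}\mid K_i=R]+O(1/\sqrt{m^*}).$$

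Replacing $V^i$ by $V$ costs another $O(1/\sqrt{m^*})$. By Theorem 3.1 and (2),

$$\frac1m\sum_i\mathrm E[\Lambda_i\chi e^{\mathrm i\omega V/\sigma_h}]=\mathrm E[\bar w\chi e^{\mathrm i\omega V/\sigma_h}]+o(1)=\phi(\omega)+o(1).$$

Thus $\phi'(\omega)=-\omega\phi(\omega)+o(1)$. Since $\phi(0)\to1$, we get $\phi(\omega)\to e^{-\omega^2/2}$, so $V/\sigma_h$ is asymptotically standard normal.

Finally, (6) minus $\epsilon(h)$ equals $V-(\bar w-1)(\hat\epsilon(h)-\epsilon(h))$. By (2), $\mathrm E(\bar w-1)^2\le1/m^*$. By Hoeffding's inequality and a union bound over $2^D$ hypotheses, $\hat\epsilon(h)-\epsilon(h)\to0$ in probability. The product is therefore negligible compared with $\sigma_h$. The projection onto $[0,1]$ has no effect with probability tending to 1. □(Theorem 4.3)

Under these assumptions, $\hat\epsilon_{\rm EX}\pm1.96\sqrt{\hat\epsilon_{\rm EX}(1-\hat\epsilon_{\rm EX})/m^*}$ is an asymptotic 95% confidence interval for the error of the trained hypothesis.

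## 5 Lower Bounds

This section shows that:

- both terms in Theorem 4.1 are necessary, even for perfectly error-stable algorithms with only two possible hypotheses;
- backpropagation has no sanity-check bound if it reads the whole sample in each epoch.

In all the examples, the labels are fair coin flips independent of the inputs. Every hypothesis therefore has error $1/2$, and $\beta=0$. The idea of defeating leave-one-out with a checksum of the sample comes from Theorem 5.4 of [14].

**THEOREM 5.1** *Let $R\ge\ln(16m)$ and $2R\log_2m\le D\le m$. There exist a distribution and an $(R,D)$-resampling algorithm, using batches of $m$ draws with replacement and outputting only constant hypotheses, such that $\beta=0$ and*

$$\mathrm E|\hat\epsilon_{\rm CV}-\epsilon(h)|=\Omega\big(\sqrt{R/m}+D/m\big).$$

**PROOF:** It suffices to give one example for each term. Let $\mu(S')$ be the expected value of the constant $\pm1$ output on a sample $S'$. Then $\mathrm E[\hat\epsilon_{\rm CV}-\frac12\mid S]=-\frac1{2m}\sum_iy_i\mu(S^i)$. So for every symmetric complex-valued function $G$ with $|G|\le1$,

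$$\mathrm E|\hat\epsilon_{\rm CV}-\tfrac12|\ge\tfrac12\big|\mathrm E[y_m\,\mu(S_{m-1})\,G(S_m)]\big|.\tag{11}$$

*The first term.* Each round reports the sum of the labels in its batch. Let $\Sigma$ be the total over all rounds, and let $\theta=1/\sqrt{Rm}$. Consider two algorithms, whose last messages also contain a random output of mean $\cos\theta\Sigma$ and $\sin\theta\Sigma$ respectively. Each has at most $2(m+1)^R\le2^D$ transcripts.

On $S_{m-1}$ we have $\Sigma=\sum_{j<m}N_jy_j$, where $N_j$ counts the draws of index $j$. Put $\omega=\theta\,\mathrm EN_j$, which lies between $\sqrt{R/m}$ and $\pi/2$. Take $G=\exp(-\mathrm i\omega\sum_{j\le m}y_j)$. Then

$$\big|\mathrm E[y_me^{\mathrm i\theta\Sigma}G]\big|=\sin\omega\cdot\Big|\mathrm E\cos\Big(\theta\sum_{j<m}(N_j-\mathrm EN_j)y_j\Big)\Big|\ge\sin\omega\cdot\Big(1-\frac{\theta^2}2\sum_j\operatorname{Var}N_j\Big)\ge\frac{\sin\omega}2.$$

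By (11), one of the two algorithms has $\mathrm E|\hat\epsilon_{\rm CV}-\frac12|\ge(\sin\omega)/8=\Omega(\sqrt{R/m})$.

*The second term.* We may assume $D\ge16\sqrt m$, since otherwise the first example suffices. Let $k=\lfloor D/8\rfloor\ge\sqrt m$. The inputs $1,\dots,k$ each have probability $1/m$, and the input 0 has the remaining probability. Call an input $x\ge1$ *marked* if $\langle x,-1\rangle$ is in the sample. Let $G$ be $+1$ or $-1$ according to whether the number of marked inputs is even or odd.

In round $t$, the algorithm lists every $x\ge1$ not yet listed for which its batch contains $\langle x,-1\rangle$. It pays a cost of $t$ for each. If this would bring the total cost above $7k$, it sends an empty list instead. It outputs $+1$ if the total number listed is even, and $-1$ otherwise.

A transcript is determined by the rounds in which the inputs are listed, with 0 standing for never. These are $k$ nonnegative integers with sum at most $7k$. So there are at most $\binom{8k}k\le2^D$ transcripts.

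Fix $S_{m-1}$. For each marked $x$, choose one index holding $\langle x,-1\rangle$. Let $T_x$ be the first round that draws this index, imagining that the rounds continue forever. A round misses the index with probability at most $1/e$, so $\mathrm ET_x\le2$ and $\operatorname{Var}T_x\le1$. For $x\ne x'$, Theorem 2.1 shows that the events $T_x>a$ and $T_{x'}>b$ are nonpositively correlated for all $a,b$. Hence $\operatorname{Cov}(T_x,T_{x'})\le0$. Chebyshev's inequality and a union bound give

$$\Pr\Big[\sum_xT_x>7k\Big]\le\frac1{25k}\le\frac k{25m},\qquad\Pr[\max_xT_x>R]\le ke^{-R}\le\frac k{16m}.$$

Outside these two events, every marked input is listed. Therefore $|\mu(S_{m-1})-G(S_{m-1})|\le k/(4m)$.

The product $G(S_{m-1})G(S_m)$ is $-1$ exactly when $z_m$ marks a new input, and in that case $y_m=-1$. So

$$\mathrm E[y_mG(S_{m-1})G(S_m)]=2\cdot\frac k{2m}\Big(1-\frac1{2m}\Big)^{m-1}\ge\frac k{2m}.$$

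Equation (11) now gives $\mathrm E|\hat\epsilon_{\rm CV}-\frac12|\ge k/(8m)=\Omega(D/m)$. □(Theorem 5.1)

In the second example, a deletion reverses the hypothesis with probability of order $D/m$. This is why mean-square stability bounds give only $\sqrt{D/m}$.

The same checksum can be computed with only $d$ bits of memory. Keep one parity bit, and watch $d-1$ inputs at a time for $\lceil\ln(16m)\rceil$ rounds. This allows $k$ of order $\min(m,Rd/\log m)$. So no argument based only on memory can improve the term $Rd/m$ in Corollary 4.1 by more than a logarithmic factor.

We turn to batch training. Gradient descent on specially constructed networks is known to simulate general learning algorithms [1]. To defeat leave-one-out, a single shared weight is enough. Consider the network

$$f_v(x)=(vx_1)_++(vx_2)_+-1,$$

which predicts the sign of $f_v(x)$. We train it by batch gradient descent on the average of $\frac12(f_v(x)-y)^2$, using the right derivative at $v=0$.

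**THEOREM 5.2** *There is a distribution with the following property. For every sufficiently large $m$, there are an initial weight in $(1/2,1]$ and a number of steps $T=O(\log m)$ such that, with step size 3, we have $\hat\epsilon_{\rm CV}=0$ with probability at least $1/4$. Every hypothesis has true error $1/2$.*

**PROOF:** Let the input always be $(1,-1)$, so that $f_v=|v|-1$. Put $n=m-1$, $T=\lceil\log_2(3n/2)\rceil$ and $v_0=3n/2^{T+1}$.

Consider a sample of $n$ examples with $N$ positive labels, and let $c=2N/n$. Suppose that $c$ is close to 1. A gradient step replaces $|v|$ by $\big|3c-2|v|\big|$. Thus $u_t=|v_t|/(3c)$ satisfies $u_0\in[0,1]$ and $u_{t+1}=|1-2u_t|$. By induction, for $t\ge1$, $u_t$ is the distance from $2^tu_0$ to the nearest odd integer. Moreover,

$$2^Tu_0=\frac{n^2}{4N}=(n-N)+\frac{(N-n/2)^2}N.$$

Suppose the last term is at most $1/4$. If $n-N$ is odd, then $|v_T|\le3c/4<1$. If $n-N$ is even, then $|v_T|\ge9c/4>1$. In both cases the network predicts the product of its training labels.

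Now consider the event $|\sum_{j\le m}y_j|\le0.7\sqrt m$. On this event every $S^i$ has $c=1+o(1)$ and $(N-n/2)^2/N\le0.245+o(1)$. If in addition $\prod_jy_j=1$, then the network trained on $S^i$ predicts $\prod_{j\ne i}y_j=y_i$ for every $i$. Hence $\hat\epsilon_{\rm CV}=0$.

By the central limit theorem, the probability of the event tends to a limit greater than $0.51$. The binomial probabilities are unimodal and uniformly $O(1/\sqrt m)$, so asymptotically half of this probability has $\prod_jy_j=1$. □(Theorem 5.2)

On the bad event the training error is $1/2-o(1)$. So for batch gradient descent, leave-one-out can fall far below the training error, which Section 4.4 of [14] gave heuristic reasons not to expect.

The example needs only $O(\log m)$ bits of precision. The update of $|v|$ is 2-Lipschitz, so rounding errors of $m^{-2}$ per step accumulate to $O(1/m)$. Yet if each of the $T$ gradients is computed on a fresh bootstrap batch, Theorem 4.1 bounds the expected error of leave-one-out by $O(\sqrt{\log m/m})$.

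## 6 Extensions and Open Problems

The $O(r)$ bounds on $\mathrm E|\hat\epsilon_{\rm CV}-\bar\epsilon(S)|$ and $\mathrm E|\hat\epsilon_{\rm EX}-\epsilon(h)|$ hold for every loss with values in $[0,1]$. This is because $\ell=\int_0^1\mathbf 1[\ell>u]\,du$, and both leave-one-out and (6) are linear in the loss. The proofs also cover batches of at most $(1-\gamma)m$ examples drawn without replacement, with constants depending on $\gamma$. One restricts $n$ to be at least $(1-\gamma/2)m$. Thus training with reshuffling has the same guarantees if each epoch skips a fresh random constant fraction of the data.

Our bounds say nothing once $D$ reaches $m$, so they do not cover overparameterized networks. By Theorem 5.1, a result for many epochs in that regime must use more than $R$ and $D$. Several other questions remain. We do not know whether the term $Rd/m$ is necessary for the extrapolated estimate when the algorithm has $d$ bits of memory. The network in Theorem 5.2 uses a large step size, and it would be useful to know what happens for batch training of standard networks with small steps. Finally, experiments could show how far beyond the proved range the extrapolated estimate stays accurate.
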